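\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\title{Weak Convergence of the Reversible Jump Algorithm\\ with Arbitrary Birth Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reversible jump algorithm moves between nested models by proposing births and deaths of parameters. For parameters with common density $f$ and a birth proposal $q$, \citet{GBD} obtained a diffusion limit when $f/q$ is bounded and births are proposed so often that no death is rejected. We remove both restrictions. For every $q$, and all probabilities $\beta$ and $\delta$ of proposing a birth and a death, the model indicator converges to a Langevin diffusion with speed
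$D=\{\int f^2/\min(\delta f,\beta q)\}^{-1}$
when time is accelerated by the dimension $n$. This limit is non-degenerate if and only if $\int f^2/q<\infty$. The theorem also covers parameters with different locations and scales, a case conjectured by those authors. When $\int f^2/q=\infty$ and $f$ is smooth and strongly log-concave, we prove that a Langevin limit still exists, on a longer time scale. For $f=\cN(0,1)$ and $q=\cN(0,s^2)$ with $s^2\le1/2$, this scale is $n^{2-2s^2+o(1)}$. The formula for $D$ leads to the optimal probabilities of the three types of move.
\end{abstract}

\section{Introduction}

The performance of a Markov chain Monte Carlo algorithm depends on its proposal distributions, and one way to obtain exact advice on their choice is to let the dimension grow. \citet{RGG} did this for the random walk Metropolis (RWM) algorithm and a target with independent and identically distributed (i.i.d.) components. They showed that each component converges to a Langevin diffusion, which is fastest when the acceptance rate is $0.234$. Unequal scales were treated by \citet{RR} and \citet{Bedard}, and less regular densities by \citet{DLMR} and \citet{ZBK}.

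The reversible jump (RJ) algorithm of \citet{Green} also samples a model indicator $K$. Its first diffusion limit is due to \citet{GBD}, hereafter GBD. In their setting Model $k$ has $n+k$ i.i.d.\ parameters with density $f$. A birth appends a parameter drawn from a density $q$, and a death deletes the last parameter. GBD require that $f/q\le A^*$ for a constant $A^*$, and that births be proposed $2A^*$ times as often as deaths. Every possible death is then accepted, and $K$ is a Markov chain on its own. These requirements exclude the common practice of proposing births and deaths equally often. They also exclude a normal proposal with the right variance and a slightly wrong mean.

To our knowledge, later work has not removed this limitation. \citet{GD} obtain scaling limits of $K$ for ideal reversible and non-reversible samplers, which draw parameters from their exact conditional distributions, so that the parameters again do not affect the motion of $K$. \citet{Gagnon} proves convergence to an ideal sampler as the amount of data grows. Non-ideal samplers are studied by \citet{Qin}, who establishes geometric ergodicity, and by \citet{JFY}, who examine the probability of a model switch and the efficiency of the sampler. These are not scaling limits.

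Here we allow any $q$ and any probabilities for the three moves; the context is given in Section~\ref{sec_context}. The indicator then has memory. A parameter at which $f/q$ is large is hard to delete, and it obstructs $K$ whenever it is again in last position. Section~\ref{sec_weak} contains two theorems. Theorem~\ref{thm1} gives the joint limit of the indicator and the parameters on the time scale $n$. The speed of the indicator is the harmonic mean of the probability of a death, and it is positive exactly when $\int f^2/q<\infty$. This theorem contains that of GBD and proves, under an averaging condition on the scales, their conjecture on non-identically distributed parameters. Theorem~\ref{thm2} treats every $q$ with $\int f^2/q=\infty$, for smooth and strongly log-concave $f$. The indicator still has a Langevin limit, on a time scale between $n$ and $n^2$ whose exponent is found in Proposition~\ref{prop_exp}. Tuning is discussed in Sections~\ref{sec_opt} and~\ref{sec_practice}, and the proofs follow the conclusion.

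Several of our tools are borrowed. Harmonic means and correctors are classical in homogenisation and in the study of reversible motions in random environments \citep{KV,DFGW}. We use the forward--backward martingale decomposition of \citet{LZ}. The proof of Theorem~\ref{thm2} is organised around convergence of quadratic forms \citep{Mosco}, which \citet{ZBK} brought to optimal scaling, and around localisation by cut-off functions \citep{DalMaso}. It relies on the spectral gap bound of \citet{ALPW}. A second moment condition on the importance weight also governs asymptotic variances of the independence sampler \citep{DL}.

\section{Sampling Context}\label{sec_context}

The target is
\[
 \pi_n(k,\mathbf x)=p_n(k)\prod_{i=1}^{n+k}f_i(x_i),\qquad
 f_i(x)=\frac1{\sigma_i}f\Big(\frac{x-\mu_i}{\sigma_i}\Big),
\]
where $p_n$ is a positive probability mass function on $\{1,\dots,k_n\}$, extended by zero, and $k_n=o(n)$. Fix $\ell>0$, positive numbers $\tau,\beta,\delta$ with sum $1$, and strictly positive densities $q_i$. From the state $(k,\mathbf x)$, the algorithm attempts one of the following moves.
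\begin{enumerate}
\item \emph{Update}, with probability $\tau$. Draw $\mathbf Y\sim\cN(\mathbf x,\ell^2(n+k)^{-1}I_{n+k})$ and move to $(k,\mathbf Y)$ with probability $1\wedge\prod_i f_i(Y_i)/f_i(x_i)$.
\item \emph{Birth}, with probability $\beta$. Draw $Y\sim q_{n+k+1}$ and move to $(k+1,(\mathbf x,Y))$ with probability
\[
 1\wedge\frac{\delta\,p_n(k+1)f_{n+k+1}(Y)}{\beta\,p_n(k)\,q_{n+k+1}(Y)}.
\]
\item \emph{Death}, with probability $\delta$. Move to $(k-1,(x_1,\dots,x_{n+k-1}))$ with probability
\[
 1\wedge\frac{\beta\,p_n(k-1)\,q_{n+k}(x_{n+k})}{\delta\,p_n(k)f_{n+k}(x_{n+k})}.
\]
\end{enumerate}
A rejection leaves the state unchanged. The resulting chain $S_m=(K(m),\mathbf X(m))$ is reversible with respect to $\pi_n$. Its kernel is denoted by $P$.

Let $z_k:=(k-\kappa_n)/\sqrt n$ for $k\in\mathbb Z$, where the $\kappa_n$ are centring constants. We make two assumptions on the target.
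\begin{itemize}
\item[(A1)] There is a positive density $p\in C^1(\re)$, with $(\log p)'$ locally Lipschitz, such that for every compact $J$,
$\max_{k:\,z_k\in J}|\sqrt n\,p_n(k)-p(z_k)|\to0$.
\item[(A2)] The density $f$ is positive and $C^1$, $(\log f)'$ is locally Lipschitz, $I_f:=\int (f')^2/f<\infty$, and
$I_f\,n^{-1}\sum_{i\le n}\sigma_i^{-2}\to\Upsilon\in(0,\infty)$.
\end{itemize}
The birth proposals enter through the functions
\[
 w_i(\xi):=\frac{f_i}{q_i}(\mu_i+\sigma_i\xi),\qquad
 r_i(\xi):=\max\Big\{\frac1\delta,\frac{w_i(\xi)}\beta\Big\}.
\]
If neighbouring models are equally probable and the last parameter has standardised value $\xi$, then $1/r_i(\xi)$ is the probability of a death. The next assumption defines the speed $D$.
\begin{itemize}
\item[(A3)] One of the following holds.

(a) The family $\{r_i\}$ is relatively compact in $L^1(f)$, and there is $D\in(0,\infty)$ such that
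\[
 \frac1{\sqrt n}\sum_{k:\,a\le z_k\le b}\int r_{n+k}\,f\to\frac{b-a}{D}\qquad\text{for all }a<b.
\]
(b) All the $r_i$ equal one function $r$, and $\int rf=\infty$. We then set $D:=0$.
\end{itemize}
We speak of the \emph{i.i.d.\ case} when $\mu_i=0$, $\sigma_i=1$ and $q_i=q$ for all $i$, and we then write $w$ and $r$ for $w_i$ and $r_i$. In this case (A3) is no restriction. It holds for every $q$, with
\begin{equation}\label{eq_D}
 D=\Big(\int\frac{f^2}{\min(\delta f,\beta q)}\Big)^{-1},
 \qquad\text{so that}\qquad D>0\iff\int\frac{f^2}q<\infty .
\end{equation}

Finally, we call the start \emph{warm} if the law of $S_0$ is at most $C\pi_n$ for a constant $C$ independent of $n$. A stationary start is warm, and in that case $z_{K(0)}$ converges in distribution to $p$ by (A1).

\section{Towards Optimal Implementation for Arbitrary Proposals}

\subsection{Weak Convergence Results}\label{sec_weak}

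Fix $d\ge1$, and let
\[
 \mathbf Z^n(t):=\big(z_{K(\lfloor nt\rfloor)},X_1(\lfloor nt\rfloor),\dots,X_d(\lfloor nt\rfloor)\big),\qquad
 v:=\ell^2\Phi(-\ell\sqrt\Upsilon/2),
\]
where $\Phi$ is the standard normal distribution function. Weak convergence of processes is in the Skorokhod topology.

\begin{thm}\label{thm1}
Assume (A1)--(A3). Suppose that the start is warm and that $\mathbf Z^n(0)$ converges in distribution. Then $\mathbf Z^n$ converges weakly to the solution $\mathbf Z=(Z_0,\dots,Z_d)$ of
\begin{align*}
 dZ_0(t)&=D\,(\log p)'(Z_0(t))\,dt+\sqrt{2D}\,dB_0(t),\\
 dZ_i(t)&=\tau v\,(\log f_i)'(Z_i(t))\,dt+\sqrt{2\tau v}\,dB_i(t),\qquad i=1,\dots,d,
\end{align*}
where $B_0,\dots,B_d$ are independent Wiener processes, independent of $\mathbf Z(0)$. In the i.i.d.\ case this holds for every $q$, with $D$ given by \eqref{eq_D}.
\end{thm}
\begin{proof}See Section~\ref{sec_proof1}.\end{proof}

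\begin{remark}
The mass function of GBD satisfies (A1) with $p=\cN(0,1)$, by the estimates in the proof of their Proposition~2. Their design has $w\le A^*$ and $\beta/\delta=A=2A^*$. Hence $r\equiv1/\delta$ and $D=\delta=(1-\tau)/(A+1)$, which gives their Theorem~1. In their Section~4.1 they conjecture that the result remains true for location-scale densities $f_i$ with $f_i/q_i\le A^*$. There too $r_i\equiv1/\delta$, so (A3) holds and the conjecture follows whenever the scales satisfy (A2). The conjecture was stated without a condition on the scales, but one is needed for $\Upsilon$ to be defined.
\end{remark}

When $\int f^2/q=\infty$, Theorem~\ref{thm1} says that the rescaled indicator does not move in $O(n)$ iterations. The next result describes what it does afterwards.

\begin{thm}\label{thm2}
Consider the i.i.d.\ case under (A1). Suppose that $f$ is positive and $C^2$, and that $-(\log f)''$ lies between two positive constants. Let $q$ be any positive density with $\int f^2/q=\infty$. Then there is a sequence $a_n$, with $a_n/n\to\infty$ and $a_n=O(n^2)$, that has the following property. If the start is warm and $z_{K(0)}$ converges in distribution, then $\{z_{K(\lfloor a_nt\rfloor)}:t\ge0\}$ converges weakly to the solution of
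\[
 dZ(t)=(\log p)'(Z(t))\,dt+\sqrt2\,dB(t).
\]
\end{thm}
\begin{proof}See Section~\ref{sec_proof2}, where $a_n$ is defined in \eqref{eq_an}.\end{proof}

For such $f$, the two theorems give a non-degenerate Langevin limit for every birth proposal. The tail of $f/q$ determines the order of the time scale.

\begin{prop}\label{prop_exp}
In the setting of Theorem~\ref{thm2}, suppose that $q$ is $C^1$ and that $(\log q)'$ grows at most polynomially. Suppose also that, for $X\sim f$ and some $\gamma\in[0,1]$, we have $\Prob(w(X)>t)=t^{-\gamma+o(1)}$ as $t\to\infty$. Then
\[
 a_n=n^{2/(1+\gamma)+o(1)}.
\]
\end{prop}
\begin{proof}See Section~\ref{sec_props}.\end{proof}

\subsection{Optimisation}\label{sec_opt}

The speed $D$ does not depend on $\ell$. The best $\ell$ in Theorem~\ref{thm1} thus maximises $v$, and equals $2.38/\sqrt\Upsilon$ as in \citet{RGG} and GBD. By Lemma~\ref{lem_lan} below, updates are then accepted at the limiting rate $0.234$.

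The ratio $A:=\beta/\delta$, which was tied to $\sup f/q$ in GBD, is now free. Consider the i.i.d.\ case with $\bar w:=\int f^2/q<\infty$, and write $w$ for $w(X)$, where $X\sim f$. Formula \eqref{eq_D} becomes
\[
 D=\frac{1-\tau}{c(A)},\qquad c(A):=(1+A)\,\E\max\{1,w/A\}.
\]

\begin{prop}\label{prop_opt}
The function $c$ has a unique minimiser $A_{\rm opt}$ on $(0,\infty)$, characterised by
\[
 A^2\,\Prob(w<A)\le\E[w\ind(w\ge A)],\qquad A^2\,\Prob(w\le A)\ge\E[w\ind(w>A)].
\]
The minimum $c_{\rm opt}$ satisfies $1+\bar w\le c_{\rm opt}\le c(\sqrt{\bar w})\le(1+\sqrt{\bar w})^2$ and $c(1)\le2c_{\rm opt}$. If $w\le A^*$, then $c(2A^*)=1+2A^*>c_{\rm opt}$.
\end{prop}
\begin{proof}See Section~\ref{sec_props}.\end{proof}

Thus the choice $A=2A^*$ is never optimal, while the even split $A=1$ loses at most a factor of $2$.

To choose $\tau$ we use the criterion of GBD, which is the sum of the integrated autocorrelation functions of the stationary processes $Z_0$ and $Z_1$. If $p$ and $f$ are standard normal and $\ell=2.38$, both are Ornstein--Uhlenbeck processes, $v\approx0.66$, and the criterion equals $c(A)/(1-\tau)+1/(\tau v)$. It is minimised by
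\begin{equation}\label{eq_tau}
 A=A_{\rm opt},\qquad \tau=\frac1{1+\sqrt{v\,c_{\rm opt}}}.
\end{equation}

\section{Practical Considerations}\label{sec_practice}

\subsection{Implementation}

In the i.i.d.\ case the quantities in Proposition~\ref{prop_opt} are expectations under $f$, so they can be estimated by evaluating $f/q$ at the parameters produced by a trial run. One can then set $A$ and $\tau$ by \eqref{eq_tau}, or use the simpler value $A=\sqrt{\bar w}$.

The frequency of accepted switches is not a substitute for this calculation. It converges to $2\E[1/r(X)]$, whereas $D=1/\E[r(X)]$. By Jensen's inequality, half of that frequency overestimates $D$ unless $r$ is constant, as it is in the design of GBD.

\subsection{Normal Proposals}

Let $p=f=\cN(0,1)$. The figures below come from closed formulas.

If $q=f$, then $A_{\rm opt}=1$ and $c_{\rm opt}=2$, against $c(2)=3$ for the design of GBD. The best $\tau$ changes from $0.415$ to $0.465$.

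If $q=\cN(b,1)$ with $b>0$, then $f/q$ is unbounded but $\bar w=e^{b^2}$, and
\[
 c(A)=(1+A)\Big\{\Phi\Big(\frac{\log A}b-\frac b2\Big)+\frac{e^{b^2}}A\,\Phi\Big(\frac{3b}2-\frac{\log A}b\Big)\Big\}.
\]
For $b=1$ we get $A_{\rm opt}\approx1.95$, $c_{\rm opt}\approx4.95$ and $\tau\approx0.36$. For $q=\cN(b,s^2)$ with $s\downarrow1$, $\sup f/q$ is finite but tends to infinity, while $\bar w$ stays bounded. The loss from choosing $A=2A^*$ can therefore be arbitrarily large.

If $q=\cN(0,s^2)$, then $\bar w<\infty$ exactly when $s^2>1/2$. For $s^2\le1/2$, Proposition~\ref{prop_exp} applies with $\gamma=s^2/(1-s^2)$ and gives $a_n=n^{2-2s^2+o(1)}$. For instance, with $s=1/2$ and $\beta=\delta$, about $68\%$ of the proposed switches are accepted, yet the indicator evolves on the time scale $n^{3/2+o(1)}$.

\section{Conclusion}

The Langevin limit of the RJ algorithm requires neither a bounded ratio $f/q$ nor special probabilities for births and deaths. The condition $\int f^2/q<\infty$ decides whether models are explored on the same time scale as parameters, and under it the speed and the optimal design are explicit. Some questions remain. Theorem~\ref{thm2} is proved only for i.i.d.\ strongly log-concave parameters, and its time scale, although defined exactly, is computed only up to a factor $n^{o(1)}$. Dependent parameters are not covered.

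\section{Proof of Theorem~\ref{thm1}}\label{sec_proof1}

The lemmas used here and in Section~\ref{sec_proof2} are collected in Section~\ref{sec_lemmas}. Expectations refer to the stationary chain. Moment bounds and convergence to zero in $L^1$ carry over to a warm start. We write $\Delta F:=F(S_1)-F(S_0)$ and $\xi_i:=(x_i-\mu_i)/\sigma_i$. Constants $c,C$ do not depend on $n$ and may change from line to line.

For $2\le k\le k_n$, let
\[
 r_{n,k}(\xi):=\max\Big\{\frac1\delta,\frac{p_n(k)\,w_{n+k}(\xi)}{\beta\,p_n(k-1)}\Big\}.
\]
A death from Model $k$, and a birth from Model $k-1$ with standardised value in $d\xi$, have respective probabilities
\begin{equation}\label{eq_rates}
 \frac1{r_{n,k}(\xi_{n+k})}\qquad\text{and}\qquad\frac{p_n(k)}{p_n(k-1)}\,\frac{f(\xi)\,d\xi}{r_{n,k}(\xi)} .
\end{equation}
By (A1), $r_{n,k}/r_{n+k}\to1$ uniformly in $\xi$ and in $z_k$ in a compact set.

The one-step drift of $K$ depends on the last parameter, so the generators do not converge. We first weight the switches so as to cancel this dependence. We then show that the weights have no effect in the limit.

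\subsection{A Weighted Pseudo-Generator}

Fix $h\in C_c^\infty(\re^{1+d})$. We regard it as a function of the state through $(z_k,y)$, where $y=(x_1,\dots,x_d)$, and we write $h_z$ for its derivative in the first argument. The limiting generator is
\[
 \cG h=D\,\frac{\partial_z(p\,h_z)}p+\tau v\sum_{i=1}^d\frac{\partial_i(f_i\,\partial_ih)}{f_i}.
\]
Define an antisymmetric function $\Theta(S_0,S_1)$ as follows. If $K$ does not change, $\Theta:=\Delta h$. For a birth from Model $k-1$ to Model $k$,
\begin{equation}\label{eq_Theta}
 \Theta:=\frac{D\,p(z_k)\,h_z(z_k,y)}{n\,p_n(k)}\;r_{n,k}(\xi_{n+k}),
\end{equation}
and $\Theta$ takes the opposite value for the reverse death. We claim that
\begin{equation}\label{eq_gen}
 n\,\E[\Theta(S_0,S_1)\mid S_0]-\cG h(S_0)\to0\quad\text{in }L^1 .
\end{equation}

By \eqref{eq_rates}, the switches from Model $k$ contribute exactly
\[
 D\,\frac{p(z_{k+1})h_z(z_{k+1},y)-p(z_k)h_z(z_k,y)}{p_n(k)}
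\]
for large $n$. By (A1) this is $D\,\partial_z(ph_z)/p+o(1)$, uniformly.

For the updates, write the logarithm of the acceptance ratio as $W_0+W$, where $W_0$ collects the first $d$ coordinates. The two terms are independent given $S_0$. We have
\[
 g_n(t):=\E[1\wedge e^{t+W}\mid S_0]=g_n(0)+\int_0^t\dot g_n,\qquad
 \dot g_n(t):=\E[e^{t+W}\ind(t+W<0)\mid S_0].
\]
Assumption (A2) implies that $\max_{i\le n+k_n}\sigma_i^{-2}=o(n)$. Lemma~\ref{lem_lan} therefore applies to $W$, with $\lambda=\ell\sqrt\Upsilon$, along every sequence of values of $K$. The integrands defining $g_n$ and $\dot g_n$ have total variation at most $2$ as functions of $W$. Hence, in probability, $g_n(0)\to2\Phi(-\lambda/2)$, and $\dot g_n$ converges uniformly to a continuous function whose value at $0$ is $\Phi(-\lambda/2)$.

With $Y$ the candidate for $y$, the updates contribute
\[
 n\tau\,\E\Big[\{h(z_k,Y)-h(z_k,y)\}\Big\{g_n(0)+\int_0^{W_0}\dot g_n\Big\}\Bigm| S_0\Big].
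\]
The event $|Y-y|>1$ contributes $o(1)$ uniformly. Off this event, the integrand vanishes unless $y$ is in a fixed compact set, where $W_0=\sum_{i\le d}(\log f_i)'(y_i)(Y_i-y_i)+O(|Y-y|^2)$. A Taylor expansion of $h$ shows that the contribution is bounded and equals
\[
 \tau\ell^2\Phi(-\lambda/2)\sum_{i\le d}\{\partial_i^2h+(\log f_i)'\partial_ih\}+o_\Prob(1).
\]
This proves \eqref{eq_gen}.

\subsection{Removal of the Weights}\label{sec_corrector}

We show that, for every $t$,
\begin{equation}\label{eq_replace}
 h(S_{\lfloor nt\rfloor})-h(S_0)-\sum_{m<\lfloor nt\rfloor}\Theta(S_m,S_{m+1})\to0\quad\text{in }L^2 .
\end{equation}
Fix $\varepsilon>0$, take the functions $\rho_i$ of Lemma~\ref{lem_rho}, and put $\psi_i:=\rho_i(\xi_i)-1$. For an integer $L<n$, define
\begin{equation}\label{eq_chi}
 \chi(k,\mathbf x):=\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)\psi_{n+k-j},\qquad
 \bar\psi_k:=\frac1L\sum_{j=1}^L\psi_{n+k-j}.
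\end{equation}
A birth from Model $k-1$ to Model $k$ leaves the existing parameters unchanged, so that
\begin{equation}\label{eq_dchi}
 \Delta(K+\chi)=\rho_{n+k}(\xi_{n+k})-\bar\psi_k .
\end{equation}

Let $J$ be a compact interval such that $h(z,\cdot)=0$ whenever $z$ is within distance $1$ of the complement of $J$. The numbers $\E\psi_i$ are bounded. By (A3) and Lemma~\ref{lem_rho}, it follows that
\[
 \omega_n:=\sup_{[a,b]\subset J}\Big|n^{-1/2}\sum_{k:\,a\le z_k\le b}\E\psi_{n+k}\Big|\to0 .
\]
Choose $L:=\lceil\sqrt{n\omega_n}+n^{1/4}\rceil=o(\sqrt n)$. By independence, $\E\bar\psi_k^2\le\omega_n+O(1/L)\to0$ uniformly over the $k$ with $h_z(z_k,\cdot)\not\equiv0$.

Set $H:=h+n^{-1/2}h_z\chi$. Then $\sup|H-h|=O(L/\sqrt n)\to0$. We compare $\Delta H$ with $\Theta$. For a birth to Model $k$, \eqref{eq_Theta} and \eqref{eq_dchi} give
\[
 \Delta H-\Theta=n^{-1/2}h_z(z_k,y)\big\{\rho_{n+k}(\xi_{n+k})-(1+o(1))D\,r_{n+k}(\xi_{n+k})-\bar\psi_k\big\}+O(L/n).
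\]
By \eqref{eq_rates} and reversibility, the switches thus contribute at most
\[
 C\sup_i\int\frac{(\rho_i-Dr_i)^2}{r_i}f+o(1)\le C\varepsilon+o(1)
\]
to $n\E(\Delta H-\Theta)^2$, with $C$ independent of $\varepsilon$. Here we used that $\sup_i\int r_if<\infty$ when $D>0$.

For an update, $\sqrt n(\Delta H-\Theta)=\chi(S_1)\Delta h_z+h_z(S_0)\Delta\chi$. The first term has second moment $O(L^2/n)$. For the second, it suffices to bound the change of $\chi$ under the proposal. Given $S_0$, this change is a sum of independent terms. The term of index $i$ has mean and variance $O(\sigma_i^{-2}/n)$, because $\rho_i'$ and $\rho_i''$ are bounded. By (A2), $n^{-1}\sum_{n-L<i\le n+k_n}\sigma_i^{-2}\to0$. The updates therefore contribute $o(1)$.

We have shown that $\limsup_nn\E(\Delta H-\Theta)^2\le C\varepsilon$. Apply Lemma~\ref{lem_lz} to the antisymmetric function $\Delta H-\Theta$. The second moment of the left side of \eqref{eq_replace} then has upper limit at most $Ct\varepsilon$. This left side does not involve $\varepsilon$, so \eqref{eq_replace} follows.

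\subsection{Tightness and Identification of the Limit}

One iteration changes each coordinate of $\mathbf Z^n$ by a variable whose $L^4$ norm is $O(n^{-1/2})$. By Lemma~\ref{lem_lz},
$\E|\mathbf Z^n(t)-\mathbf Z^n(s)|^4\le C|t-s|^2$ when $ns$ and $nt$ are integers. By Kolmogorov's criterion, $(\mathbf Z^n)$ is tight and its limit points are continuous.

The sums of $\Theta(S_m,S_{m+1})-\E[\Theta(S_m,S_{m+1})\mid S_m]$ form a martingale, also under a warm start. By \eqref{eq_gen} and \eqref{eq_replace}, at each time $t$ this martingale differs from
\[
 h(\mathbf Z^n(t))-h(\mathbf Z^n(0))-\int_0^t\cG h(\mathbf Z^n(s))\,ds
\]
by a term that tends to $0$ in $L^1$. As $h$ and $\cG h$ are bounded and continuous, every limit point solves the martingale problem for $(\cG,C_c^\infty)$. It is thus a weak solution of the equations in the theorem. Their coefficients are locally Lipschitz, so the solution is unique in law. \qed

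\section{Proof of Theorem~\ref{thm2}}\label{sec_proof2}

There is no explicit corrector in this regime. We instead observe the chain over a period in which the parameters reach equilibrium while $z_K$ hardly moves. The resulting quadratic form is shown to be local and, up to the weight $p$, invariant under translations. These two properties identify its limit.

\subsection{The Time Scale}\label{sec_scale}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi_n)$. A function on $\re$ is regarded as a function of the state through $z_k$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with density $f$, and write $F_k:=F(k,\xi_1,\dots,\xi_{n+k})$. By \eqref{eq_rates}, the Dirichlet form of $P$ is
\begin{equation}\label{eq_form}
 \cE(F):=\tfrac12\E(\Delta F)^2=\tau\sum_kp_n(k)\,\cE_k^{\rm RWM}(F_k)+\sum_{k\ge2}p_n(k)\,\E\frac{(F_k-F_{k-1})^2}{r_{n,k}(\xi_{n+k})},
\end{equation}
where $\cE_k^{\rm RWM}$ is the Dirichlet form of the update in Model $k$.

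We use Theorem~1 of \citet{ALPW}. It states that, for a density on $\re^j$ whose negative logarithm is $C^2$ with Hessian between $c_1I$ and $c_2I$, where $c_1>0$, the RWM kernel with increments $\cN(0,\sigma^2I)$ has spectral gap at least $c_0c_1\sigma^2\exp(-2c_2j\sigma^2)$. Here $c_0>0$ is a numerical constant. With $\Pi F:=\E[F\mid K]$, this gives
\begin{equation}\label{eq_poinc}
 \|F-\Pi F\|^2\le Cn\,\cE(F).
\end{equation}

Let $e_n$ and $\chi_n$ be as in Lemma~\ref{lem_cut}. Choose $T=T_n$ with
\begin{equation}\label{eq_T}
 n\le T\le n\log n,\qquad T/n\to\infty,\qquad e_nT/n\to0 .
\end{equation}
The operator $R:=(I+T(I-P))^{-1}$ is the Markov kernel of the chain run for an independent geometric time with mean $T$. Define
\[
 \cB(F,G):=\langle F,(I-R)G\rangle,\qquad \cB(F):=\cB(F,F),\qquad \cC_u(F):=T\cE(F)+\|F-u\|^2 .
\]
Completing the square gives
\begin{equation}\label{eq_var}
 \cC_u(F)=\cB(u)+\cC_0(F-Ru)\qquad\text{for all }u,F\in L^2(\pi_n).
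\end{equation}
In particular $\cB(u)=\min_F\cC_u(F)=\cC_u(Ru)$, and $\cB(u)\le\min\{\|u\|^2,T\cE(u)\}$. If $u$ is a function of $z$, then $\cB(u)=\frac12\E(u(Z')-u(Z))^2$, where $(Z,Z')$ is the exchangeable pair of values of $z_K$ before and after a stationary step of $R$.

Fix a smooth non-decreasing $h_0$ such that $h_0(z)=z$ on $[-1,1]$ and $h_0'$ has compact support. Set
\begin{equation}\label{eq_an}
 N:=\frac{\int(h_0')^2p}{\cB(h_0)},\qquad a_n:=NT .
\end{equation}
Lemma~\ref{lem_low}, with $L=1$ and $M=n$, gives $N\le Cn$. The test function $h_0(z_k+\chi_n/\sqrt n)$ and Lemma~\ref{lem_cut}, with $G=1$, give
\[
 \cB(h_0)\le C(T/n)(e_n+n^{-5})+Cn^{-1/2}\to0 .
\]
Hence $N\to\infty$ and $a_n/n\to\infty$.

\subsection{Localisation and Translation}

Say that a sequence $u=u_n$ of functions of $z$ is \emph{attached to} a compact interval $J$ if it is uniformly bounded and each $u_n$ is constant on each side of $J$. Let $J'$ be a compact interval whose interior contains $J$. Take a smooth $\zeta:\re\to[0,1]$ that equals $1$ near $J$ and is supported in the interior of $J'$. Put
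\[
 \tilde\zeta:=\zeta(z_k+\chi_n/\sqrt n),\qquad \tilde Ru:=u+\tilde\zeta\,(Ru-u).
\]
For large $n$, $\tilde Ru=u$ outside a fixed compact subinterval of the interior of $J'$. Moreover $\tilde\zeta(S_1)=1$ whenever $\Delta u\neq0$, so that
\[
 \Delta\tilde Ru=\tilde\zeta(S_1)\,\Delta Ru+(Ru-u)(S_0)\,\Delta\tilde\zeta .
\]
We have $|\Delta\tilde\zeta|\le Cn^{-1/2}|\Delta(K+\chi_n)|$. Also, $\Delta\tilde\zeta$ vanishes unless $z_{K(0)}$ is in one of two compact sets, one on each side of $J$ and disjoint from it. Near these sets $u$ equals constants $u_\pm$. Applying Lemma~\ref{lem_cut} to a fixed multiple of $Ru-u_\pm$ on each of them, we get
\[
 T\,\E\big[(Ru-u)(S_0)^2(\Delta\tilde\zeta)^2\big]\le C(T/n)\{e_n\cB(u)+n^{-5}\}.
\]
Since $|\tilde Ru-u|\le|Ru-u|$, the triangle inequality, \eqref{eq_T} and \eqref{eq_var} yield
\begin{equation}\label{eq_loc}
 N\cC_0(\tilde Ru-Ru)=N\cC_u(\tilde Ru)-N\cB(u)\le o(1)\{1+N\cB(u)\}.
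\end{equation}

This estimate has two consequences. First, let $u$ and $\hat u$ be attached to disjoint intervals, with $N\cB(u)$ and $N\cB(\hat u)$ bounded. By polarisation,
$\cB(u,\hat u)=T\cE(Ru,R\hat u)+\langle Ru-u,R\hat u-\hat u\rangle$.
If the two enlarged intervals are disjoint, the right side vanishes when $R$ is replaced by $\tilde R$. By \eqref{eq_loc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_off}
 N\cB(u,\hat u)\to0 .
\end{equation}
Second, for integers $j=O(\sqrt n)$, let $u^j(z):=u(z-j/\sqrt n)$. Lemma~\ref{lem_shift} with $F=\tilde Ru$, together with \eqref{eq_loc}, gives
\begin{equation}\label{eq_shift}
 N\cB(u^j)\le(\Lambda_j+o(1))\,N\cB(u)+o(1),\qquad \Lambda_j:=\max_{z\in J'}\frac{p(z+j/\sqrt n)}{p(z)} .
\end{equation}
As this holds for arbitrary sequences $j=j_n$, it is uniform in $|j|\le C\sqrt n$.

\subsection{Convergence of the Forms}

We claim that, uniformly over functions $h$ with $h'$ supported in a given compact set and $h''$ bounded by a given constant,
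\begin{equation}\label{eq_smooth}
 N\cB(h)-\int(h')^2p\to0 .
\end{equation}

By \eqref{eq_shift}, $N\cB(h_0^j)$ is bounded for $j=O(\sqrt n)$. The increments of $h$ are dominated by those of a finite sum of multiples of such translates, so $N\cB(h)$ is bounded. For the same reason, the measures
\[
 \nu_n(dz):=\tfrac12N\,\E\big[\{(Z'-Z)^2\wedge1\}\ind(Z\in dz)\big]
\]
are bounded on compact sets, uniformly in $n$. For $a<b$, take smooth functions $u,\hat u$ that increase from $0$ to $1$ on disjoint closed subintervals of $(a,b)$. Then $N\Prob(Z\le a,Z'\ge b)\le N\cB(u,\hat u)\to0$ by \eqref{eq_off}. Using finitely many pairs $(a,b)$, we obtain, for every compact $J$ and $\varepsilon>0$,
\begin{equation}\label{eq_lind}
 N\,\Prob(|Z'-Z|>\varepsilon,\text{ and the segment from $Z$ to $Z'$ meets }J)\to0 .
\end{equation}
Taylor's formula and \eqref{eq_lind} give $N\cB(h)-\int(h')^2d\nu_n\to0$, with the stated uniformity.

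Let $\nu$ be a vague limit point of $(\nu_n)$, and let $y\in\re$. By \eqref{eq_shift} with $j=\lfloor y\sqrt n\rfloor$,
\[
 \int h'(z-y)^2\,\nu(dz)\le\max_{z\in J'}\frac{p(z+y)}{p(z)}\int(h')^2d\nu
\]
for every smooth $h'$ supported in the interior of $J'$. The interval $J'$ may be arbitrarily short. It follows that the measure $\nu/p$ gives no more mass to the translate of a set by $y$ than to the set itself. The same holds for $-y$, so $\nu/p$ is a multiple of Lebesgue measure. By \eqref{eq_an} the multiple is $1$. This proves \eqref{eq_smooth}.

Now fix $h\in C_c^\infty(\re)$ and let $\cL h:=(ph')'/p$. We show that, for all uniformly bounded $F=F^{(n)}$ with $a_n\cE(F)$ bounded,
\begin{equation}\label{eq_weak}
 a_n\cE(F,Rh)+\langle F,\cL h\rangle\to0 .
\end{equation}
Since $T(I-P)R=I-R$, the first term is $N\cB(F,h)$. We have $N\cB(F)\le a_n\cE(F)$. By \eqref{eq_poinc},
\[
 N\cB(F-\Pi F)\le N\|F-\Pi F\|^2\le C(n/T)\,a_n\cE(F)\to0 .
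\]
Let $u$ be the product of $\Pi F$ with a function in $C_c^\infty$ that equals $1$ near the support of $h$. Then $N\cB(u)$ is bounded, by \eqref{eq_smooth} and the product rule for increments. Also $N\cB(\Pi F-u,h)\to0$ by \eqref{eq_lind}. It therefore suffices to prove that $N\cB(u,h)+\langle u,\cL h\rangle\to0$.

Let $0<\varepsilon<1$ and $|j|\le\varepsilon\sqrt n+1$. Apply \eqref{eq_shift} to $u\pm h$ with the shift $j$, and to $(u\pm h)^j$ with the shift $-j$. By polarisation, $N\cB(u^j,h^j)=N\cB(u,h)+O(\varepsilon)+o(1)$. By \eqref{eq_smooth}, $N\cB(h^j-h)=O(\varepsilon^2)+o(1)$. Hence, uniformly in these $j$,
\begin{equation}\label{eq_avg}
 N\cB(u^j,h)=N\cB(u,h)+O(\varepsilon)+o(1).
\end{equation}
Extend $u$ to $\re$ as a constant on each $[z_k,z_{k+1})$. Let $\bar u$ be its convolution with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. At the points $z_k$, $\bar u$ is a convex combination of the $u^j$ above, with weights that do not depend on $k$. For fixed $\varepsilon$, $\bar u''$ is bounded uniformly in $n$. Thus \eqref{eq_avg}, \eqref{eq_smooth} and (A1) give, up to errors $O(\varepsilon)+o(1)$ at each step,
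\[
 N\cB(u,h)\approx N\cB(\bar u,h)\approx\int\bar u'h'p=-\int\bar u\,(ph')'\approx-\int u\,(ph')'\approx-\langle u,\cL h\rangle .
\]
We used that $(ph')'$ is Lipschitz with compact support. Letting $\varepsilon\to0$ proves \eqref{eq_weak}.

\subsection{Convergence of the Process}

Call a sequence of functions $G$ \emph{small} if $\|G\|^2+a_n\cE(G)\to0$. By Lemma~\ref{lem_lz} applied to $\Delta G$, a small sequence satisfies $\max_{m\le a_nt}|G(S_m)|\to0$ in $L^2$ for every $t$.

Let $h\in C_c^\infty(\re)$, $g:=h-\cL h$ and $F:=(I+a_n(I-P))^{-1}g$. Then $|F|\le\sup|g|$ and $a_n\cE(F)\le\|g\|^2$. Also $a_n\cE(Rh)\le N\cB(h)$ and $\|h-Rh\|^2\le\cB(h)\to0$. So \eqref{eq_weak} applies to $G:=F-Rh$, and
\[
 \|G\|^2+a_n\cE(G)=\langle G,h-Rh\rangle-\{\langle G,\cL h\rangle+a_n\cE(G,Rh)\}\to0 .
\]
Thus $F-Rh$ is small.

Given $\varepsilon>0$, apply a partition of unity to $h'$. This writes $h$ as a finite sum of smooth functions $h_i$ attached to intervals of length $\varepsilon$, with enlarged intervals $J_i'$ that cover each point at most three times. The oscillation of $h_i$ is at most $C\varepsilon$, so $|\tilde Rh_i-h_i|\le C\varepsilon\ind_{J_i'}$. Hence $|\sum_i\tilde Rh_i-h|\le3C\varepsilon$. By \eqref{eq_loc}, $Rh-\sum_i\tilde Rh_i$ is small. Since $\varepsilon$ is arbitrary,
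\[
 \max_{m\le a_nt}|F(S_m)-h(S_m)|\to0\quad\text{in }L^2 .
\]

Write $Z^n(t):=z_{K(\lfloor a_nt\rfloor)}$. The process $F(S_m)-a_n^{-1}\sum_{i<m}(F-g)(S_i)$ is a martingale under any initial law, and $h-g=\cL h$. Therefore
\begin{equation}\label{eq_mart}
 h(Z^n(t))-\int_0^t\cL h(Z^n(s))\,ds
\end{equation}
is a martingale up to an error whose supremum over bounded time intervals tends to $0$ in $L^1$. Use this for $h$ and for $h^2$. For uniformly bounded stopping times $\sigma_n$ and $0<\theta\le1$, we obtain
\[
 \E\{h(Z^n(\sigma_n+\theta))-h(Z^n(\sigma_n))\}^2\le C\theta+o(1).
\]
By the criterion of \citet{Aldous}, $h(Z^n)$ is tight, and its jumps are $O(n^{-1/2})$. A countable family of such $h$ separates the points of the one-point compactification of $\re$. So $Z^n$ is tight as a process in that space, with continuous limit points. By \eqref{eq_mart}, a limit point has the law of the stated diffusion up to its exit from any compact interval. This diffusion does not explode, because $\int1/p$ diverges at both ends of $\re$. The convergence follows.

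It remains to prove that $a_n=O(n^2)$. Suppose that $a_n/n^2\to\infty$ along a subsequence. Choose another sequence $T'$ satisfying \eqref{eq_T}, with $nT'=o(a_n)$ along that subsequence. The corresponding time scale satisfies $a_n'\le CnT'=o(a_n)$ there. Convergence on the scale $a_n$ then forces a constant limit on the scale $a_n'$. This contradicts the convergence just proved, applied with $T'$. \qed

\section{Results Used in the Proofs of Theorems~\ref{thm1} and~\ref{thm2}}\label{sec_lemmas}

The first two lemmas are standard in substance; see \citet{LZ} and \citet[Chapter~7]{vdV}. We prove them in the form needed.

\begin{lemma}\label{lem_lz}
Let $(S_m)$ be a stationary reversible Markov chain, let $\Xi(s,s')=-\Xi(s',s)$, and let $\alpha\ge2$. For every $M\ge1$,
\[
 \Big\|\max_{m\le M}\Big|\sum_{i<m}\Xi(S_i,S_{i+1})\Big|\Big\|_{L^\alpha}\le C_\alpha\sqrt M\,\|\Xi(S_0,S_1)\|_{L^\alpha}.
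\]
\end{lemma}

\begin{proof}
Let $b(s):=\E[\Xi(S_0,S_1)\mid S_0=s]$. The variables $\eta_i:=\Xi(S_i,S_{i+1})-b(S_i)$ are martingale differences. By reversibility, so are the variables $\eta_i^*:=\Xi(S_{i+1},S_i)-b(S_{i+1})$ when time is run backwards from $M$. Moreover,
\[
 2\sum_{i<m}\Xi(S_i,S_{i+1})=\sum_{i<m}\eta_i-\sum_{i<m}\eta_i^*+b(S_0)-b(S_m).
\]
Bound the two sums by the inequalities of Doob, Burkholder and Minkowski. For the remaining terms, use $\|\max_{m\le M}|b(S_m)|\|_{L^\alpha}\le(M+1)^{1/\alpha}\|b(S_0)\|_{L^\alpha}$.
\end{proof}

\begin{lemma}\label{lem_lan}
Let $f$ be as in (A2), and let $\xi_i\sim f$ and $U_i\sim\cN(0,1)$ all be independent. Let $(\epsilon_i)$ be a triangular array of positive constants with $\max_i\epsilon_i\to0$ and $I_f\sum_i\epsilon_i^2\to\lambda^2>0$. Put $W:=\sum_i\log\{f(\xi_i+\epsilon_iU_i)/f(\xi_i)\}$. Then the conditional distribution function of $W$ given $(\xi_i)$ converges uniformly, in probability, to that of $\cN(-\lambda^2/2,\lambda^2)$.
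\end{lemma}

\begin{proof}
Let $\eta_i:=2\{\sqrt{f(\xi_i+\epsilon_iU_i)/f(\xi_i)}-1\}$ and $\bar\eta_i:=\epsilon_iU_i(\log f)'(\xi_i)$. Since $(\sqrt f)'\in L^2(\re)$, the quantity $t^{-2}\int\{\sqrt f(\cdot+t)-\sqrt f-t(\sqrt f)'\}^2$ is bounded and tends to $0$ with $t$. Hence $\sum_i\E(\eta_i-\bar\eta_i)^2\to0$. The identity $\E(1+\eta_i/2)^2=1$ gives $\sum_i\E\eta_i=-\sum_i\E\eta_i^2/4\to-\lambda^2/4$. It follows that $\sum_i\eta_i=\sum_i\bar\eta_i-\lambda^2/4+o_\Prob(1)$.

By the weak law of large numbers for weighted sums, $\sum_i\bar\eta_i^2$ and $\sum_i\epsilon_i^2(\log f)'(\xi_i)^2$ tend to $\lambda^2$ in probability. Also $\max_i|\bar\eta_i|\to0$ in probability, because Lindeberg's condition holds. The same statements then hold for $\sum_i\eta_i^2$ and $\max_i|\eta_i|$. Therefore
\[
 W=2\sum_i\log(1+\eta_i/2)=\sum_i\bar\eta_i-\lambda^2/2+o_\Prob(1).
\]
Given $(\xi_i)$, the sum $\sum_i\bar\eta_i$ is centred normal with variance $\sum_i\epsilon_i^2(\log f)'(\xi_i)^2$.
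\end{proof}

\begin{lemma}\label{lem_rho}
Assume (A3) and let $\varepsilon>0$. There are functions $\rho_i$, bounded together with their first two derivatives uniformly in $i$, such that $\int(\rho_i-Dr_i)^2f/r_i\le\varepsilon$ for all $i$. In case (a), $\int\rho_if=D\int r_if$. In case (b), all the $\rho_i$ equal one function $\rho$, and $\int\rho f=1$.
\end{lemma}

\begin{proof}
In case (a), $\int(r_i-r_i\wedge M)^2f/r_i\le\int(r_i-M)_+f$. This tends to $0$ as $M\to\infty$, uniformly in $i$, by uniform integrability. For fixed $M$, the family $\{D(r_i\wedge M)\}$ is relatively compact in $L^2(f)$, so it has arbitrarily fine finite nets in $C_c^\infty$. Take the point of the net nearest to $D(r_i\wedge M)$, and add the constant that gives the required mean. This constant can be made uniformly small. As $r_i\ge1$, the bound follows.

In case (b), let $m_M:=\int(r\wedge M)f$, which tends to infinity. The function $\rho^0:=(r\wedge M)/m_M$ has mean $1$, and $\int(\rho^0)^2f/r\le1/m_M$. Approximate it in $L^2(f)$ and correct the mean in the same way.
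\end{proof}

The remaining lemmas are in the setting of Theorem~\ref{thm2} and use the notation of Section~\ref{sec_proof2}. A quantity is \emph{negligible} if it is $O(n^{-b})$ for every $b$.

\begin{lemma}\label{lem_cut}
There are numbers $e_n\to0$ and functions $\chi_n$ of the state, with $|\chi_n|\le n^{1/4}$, that have the following property. For every compact set $J$, every neighbourhood $J'$ of $J$, all large $n$ and all $G$ with $|G|\le1$,
\[
 \E\big[\{\Delta(K+\chi_n)\}^2G(S_0)^2\ind(z_{K(0)}\in J)\big]\le e_n\{\|G\ind_{J'}\|^2+n\cE(G)\}+n^{-5}.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. By a diagonal argument, it suffices to prove the inequality for $n\ge n(\varepsilon)$, for all $J\subset[-1/\varepsilon,1/\varepsilon]$, with $J'$ the $\varepsilon$-neighbourhood of $J$, and with $C\varepsilon$ in place of $e_n$. In this proof $C$ does not depend on $\varepsilon$.

Take $\rho$ from Lemma~\ref{lem_rho}, and define $\chi$ by \eqref{eq_chi} with $L=\lceil n^{1/8}\rceil$. Let $V:=\rho^2/r$, which is bounded and satisfies $\int Vf\le\varepsilon$. Write $V_k:=V(\xi_{n+k})$. The function $\Gamma:=\E[\{\Delta(K+\chi)\}^2\mid S_0]$ is bounded uniformly in $n$, and the updates contribute $O(L^2/n)$ to it. By Hoeffding's inequality, $\bar\psi_k^2$ and $\bar\psi_{k+1}^2$ are at most $\varepsilon$ outside an event of negligible probability. Off this event, \eqref{eq_rates} and \eqref{eq_dchi} give $\Gamma\le C(\varepsilon+V_k)$ in Model $k$, for $z_k\in J$. It remains to show that
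\begin{equation}\label{eq_VG}
 \sum_{k:\,z_k\in J}p_n(k)\,\E[V_kG_k^2]\le C\varepsilon\|G\ind_{J'}\|^2+C_\varepsilon\cE(G).
\end{equation}

Choose an integer $Q$ with $\sup V\le\varepsilon Q$. By Markov's inequality, there is $M$ such that the event
\[
 \Omega_k:=\Big\{\sum_{i=1}^QV_{k+i}\le4\varepsilon Q,\quad\sum_{i=1}^Qr(\xi_{n+k+i})\le M\Big\}
\]
has probability at least $1/2$. It is independent of $V_kG_k^2$. On $\Omega_k$, for $1\le j\le Q$, the Cauchy--Schwarz inequality gives
\[
 G_k^2\le2G_{k+j}^2+2M\sum_{i=1}^Q\frac{(G_{k+i}-G_{k+i-1})^2}{r(\xi_{n+k+i})}.
\]
Multiply by $p_n(k)V_k\ind_{\Omega_k}$, take expectations, average over $j$ and sum over $k$. Note that $p_n(k)\le2p_n(k+j)$ for large $n$. By \eqref{eq_form}, the second term gives at most $C_\varepsilon\cE(G)$. With $l=k+j$, the first gives at most
\[
 4\sum_{l:\,z_l\in J'}p_n(l)\,\E\Big[G_l^2\;\frac1Q\sum_{j=1}^QV_{l-j}\,\ind\Big(\sum_{i=0}^{j-1}V_{l-i}\le4\varepsilon Q\Big)\Big].
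\]
By considering the largest $j$ for which the indicator equals $1$, we see that the sum over $j$ is at most $4\varepsilon Q+\sup V\le5\varepsilon Q$. This proves \eqref{eq_VG}.
\end{proof}

\begin{lemma}\label{lem_low}
There is $c>0$ such that the following holds for large $n$. If $1\le L\le\sqrt n/2$ is an integer, $LM\le2n$ and $\Prob(\sum_{i\le L}r(\xi_i)\le M)\ge1/2$, then $\cB(h_0)\ge cL^2/n$.
\end{lemma}

\begin{proof}
Let $F\in L^2(\pi_n)$ and $z_k\in[-1/2,0]$, so that $h_0(z_{k+L})-h_0(z_k)=L/\sqrt n$. On the event $\sum_{i\le L}r(\xi_{n+k+i})\le M$, the Cauchy--Schwarz inequality gives
\[
 \frac{L^2}{3n}\le(F_k-h_0(z_k))^2+(F_{k+L}-h_0(z_{k+L}))^2+M\sum_{i=1}^L\frac{(F_{k+i}-F_{k+i-1})^2}{r(\xi_{n+k+i})}.
\]
Take expectations, multiply by $p_n(k)$ and sum over these $k$. By (A1) and \eqref{eq_form}, $L^2/n\le C\{\|F-h_0\|^2+LM\cE(F)\}\le C\cC_{h_0}(F)$. Minimise over $F$.
\end{proof}

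\begin{lemma}\label{lem_shift}
Let $J'$ be a compact interval and $J_0$ a compact interval in its interior. Let $u$ be attached to $J_0$, and let $F$ be uniformly bounded, with $F=u$ when $z_k\notin J_0$. For $j=O(\sqrt n)$ and $\Lambda_j$ as in \eqref{eq_shift},
\[
 \cB(u^j)\le(\Lambda_j+o(1))\,\cC_u(F)+\text{a negligible term}.
\]
\end{lemma}

\begin{proof}
Let $k_0$ and $k_1$ be the least and the greatest $k$ with $z_k\in J'$. For $k_0\le k\le k_1$, split the parameters of Model $k$ as $(x,y)$, with $x\in\re^{n+k_0}$ and $y\in\re^{k-k_0}$. We first remove the dependence of $F$ on $x$, and then shift the resulting function. In any dimension, write $f(\cdot)$ for the product density, and $\varphi_k$ for the centred normal density with covariance $\epsilon_k^2I$, where $\epsilon_k:=\ell/\sqrt{n+k}$. Put
\[
 c_k(y,y'):=\{f(y)\wedge f(y')\}\varphi_k(y'-y),\qquad
 \cE_k^*(G):=\tfrac12\iint c_k(y,y')\{G(y')-G(y)\}^2,
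\]
and let $\alpha_k(x):=\int c_k(x,x')\,dx'/f(x)$.

\emph{Step 1: comparison of forms.} We claim that
\begin{equation}\label{eq_slice}
 \cE_k^{\rm RWM}(F_k)\ge\int f(x)\,\alpha_k(x)\,\cE_k^*(F(k,x,\cdot))\,dx .
\end{equation}
Omit $k$ from $F$. The minimum of two products is at least the product of the minima, so the left side is at least
\[
 \tfrac12\int c_k(x,x')\,c_k(y,y')\{F(x',y')-F(x,y)\}^2 .
\]
Subtract the right side of \eqref{eq_slice}, expand the squares and use symmetry. What remains is
\[
 \tfrac12\int c_k(x,x')\,c_k(y,y')\{F(x,y)-F(x',y)\}\{F(x,y')-F(x',y')\}.
\]
This is non-negative because $c_k(y,y')$ is a positive semi-definite kernel, a fact used for RWM by \citet{Bax}. Indeed, $\varphi_k(y'-y)$ is such a kernel, and $f(y)\wedge f(y')=\int_0^\infty\ind(f(y)>t)\ind(f(y')>t)\,dt$.

\emph{Step 2: choice of $x$.} Let $\bar\alpha:=2\Phi(-\ell\sqrt{I_f}/2)$. By Lemma~\ref{lem_lan}, $\alpha_{k_0}(x)\to\bar\alpha$ in probability when $x$ has density $f$. We have $|\epsilon_k-\epsilon_{k_0}|\le C/n$, and
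$\frac{d}{d\epsilon}\log f(x+\epsilon U)=\nabla\log f(x)\cdot U+O(\epsilon|U|^2)$. Taking $U$ standard normal, we get
\[
 \max_k|\alpha_k(x)-\alpha_{k_0}(x)|\le Cn^{-1}\{|\nabla\log f(x)|+\sqrt n\}\to0\quad\text{in probability}.
\]
For a function $G(k,y)$, with $G_k:=G(k,\xi_{n+k_0+1},\dots,\xi_{n+k})$, define
\[
 \cC^*(G):=\sum_{k=k_0+1}^{k_1}p_n(k)\Big\{\E(G_k-u(z_k))^2+T\,\E\frac{(G_k-G_{k-1})^2}{r_{n,k}(\xi_{n+k})}+T\tau\bar\alpha\,\cE_k^*(G(k,\cdot))\Big\}.
\]
On a set of values of $x$ with probability $1-o(1)$, we have $\min_k\alpha_k(x)\ge\bar\alpha-o(1)$. By \eqref{eq_form} and \eqref{eq_slice}, the integral of $f(x)\,\cC^*(F(\cdot,x,\cdot))$ over this set is at most $(1+o(1))\cC_u(F)$. Hence there is an $x$ for which $G:=F(\cdot,x,\cdot)$ satisfies $\cC^*(G)\le(1+o(1))\cC_u(F)$.

\emph{Step 3: the shift.} Set $\tilde F(k+j,\tilde x,y):=G(k,y)$ for $k_0\le k\le k_1$ and $\tilde x\in\re^{n+k_0+j}$. In all other models set $\tilde F:=u^j$. Near both ends of the range, $\tilde F$ is constant, so there is no boundary contribution to $\cC_{u^j}(\tilde F)$. By (A1), $p_n(k+j)\le(\Lambda_j+o(1))p_n(k)$ for $k_0\le k\le k_1$. Moreover,
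\[
 p_n(k)/r_{n,k}=\min\{\delta p_n(k),\beta p_n(k-1)/w\}.
\]
So the $L^2$ term and the switch term of $\cC_{u^j}(\tilde F)$ are at most $\Lambda_j+o(1)$ times those of $\cC^*(G)$. For the updates, integration over $\tilde x$ and its candidate gives
\begin{equation}\label{eq_up}
 \cE^{\rm RWM}_{k+j}(\tilde F_{k+j})\le\tfrac12\iint\min\big\{f(y),(\bar\alpha+o(1))(f(y)\vee f(y'))\big\}\,\varphi_{k+j}(y'-y)\{G(k,y')-G(k,y)\}^2,
\end{equation}
because $\iint c_{k+j}(\tilde x,\tilde x')\to\bar\alpha$ uniformly in $k$, by Lemma~\ref{lem_lan}.

Let $y\sim f$ and $y'=y+\epsilon_{k+j}U$, with $U$ standard normal in dimension $l:=k-k_0\le C\sqrt n$. Outside an event of negligible probability,
\[
 \max_i|y_i|\le\log n,\qquad\big||U|^2-l\big|\le n^{3/8},\qquad\epsilon_{k+j}|\nabla\log f(y)\cdot U|\le n^{-1/8}.
\]
The first bound holds because $f$ has sub-Gaussian tails. Given the first, the last concerns a normal variable with variance $O(n^{-1/2}\log^2n)$. These bounds imply that $f(y')/f(y)=1+o(1)$. With $\vartheta:=j/(n+k)=O(n^{-1/2})$, they also imply that
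\[
 \log\frac{\varphi_{k+j}(y'-y)}{\varphi_k(y'-y)}=\frac l2\log(1+\vartheta)-\frac{\vartheta|U|^2}{2(1+\vartheta)}=O(n^{-1/8}).
\]
As $G$ is bounded, \eqref{eq_up} is at most $(\bar\alpha+o(1))\cE_k^*(G(k,\cdot))$ plus a negligible term, uniformly in $k$. Thus $\cB(u^j)\le\cC_{u^j}(\tilde F)\le(\Lambda_j+o(1))\cC^*(G)$ up to a negligible term.
\end{proof}

\section{Proofs of Propositions~\ref{prop_exp} and~\ref{prop_opt}}\label{sec_props}

\begin{proof}[Proof of Proposition~\ref{prop_exp}]
By \eqref{eq_T} and \eqref{eq_an}, we must show that $\cB(h_0)=n^{(\gamma-1)/(1+\gamma)+o(1)}$. Let $M:=n^{1/(1+\gamma)}$ and $\theta:=1\wedge(w/M)$, and let $\eta>0$ be small. Integrating the tail of $w$ shows that $\E\theta(\xi_1)$ and $\E[r(\xi_1)\wedge M]/M$ are at most $M^{-\gamma+o(1)}$.

\emph{Lower bound.} For $\gamma=0$ it follows from $a_n=O(n^2)$. For $\gamma>0$, take $L:=\lceil M^\gamma n^{-\eta}\rceil$. Then
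\[
 \Prob\Big(\sum_{i\le L}r(\xi_i)>M\Big)\le\frac{L\,\E[r(\xi_1)\wedge M]}M\to0 ,
\]
and Lemma~\ref{lem_low} gives $\cB(h_0)\ge c\,n^{(\gamma-1)/(1+\gamma)-2\eta}$.

\emph{Upper bound.} For $\gamma=1$ it follows from $\cB(h_0)\to0$. For $\gamma<1$, take $L:=\lceil M^\gamma n^{\eta}\rceil=o(\sqrt n)$, and let
\[
 \Psi(k,\mathbf x):=\sum_{j=0}^{n+k-1}\prod_{i=0}^j\{1-\theta(x_{n+k-i})\},\qquad F:=h_0(z_k-\Psi/\sqrt n).
\]
Outside an event of negligible probability, the stationary pair $(S_0,S_1)$ has three properties: in each state, one of the last $L$ parameters has $\theta=1$; all parameters are at most $\log n$ in absolute value; and an update moves each parameter by at most $n^{-1/2}\log n$. As $F$ is bounded, we may work on this event. There $0\le\Psi\le L$, $\Psi$ depends only on the last $L$ parameters, and $\Delta F=0$ unless $z_{K(0)}$ is in a fixed compact set. In particular, $\|F-h_0\|^2\le CL^2/n$.

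For a birth of a parameter $\xi$, we have $\Delta(K-\Psi)=\theta(\xi)\{1+\Psi(S_0)\}$. Since $\theta^2/r\le\theta/M$, the switches contribute at most
\[
 C(L^2/n)\,\E\theta(\xi_1)/M\le(L^2/n)\,n^{-1+o(1)}
\]
to $\cE(F)$. In an update, $\log\theta$ changes by at most $n^{-1/2+o(1)}$ at each parameter, because $(\log w)'$ grows at most polynomially. Hence
\[
 |\Delta\Psi|\le L\,n^{-1/2+o(1)}\sum_{i<L}\theta(\xi_{n+k-i}).
\]
The last sum has second moment at most $(L\E\theta(\xi_1))^2+L\E\theta(\xi_1)\le n^{2\eta+o(1)}$. The updates thus contribute at most $(L^2/n)\,n^{-1+2\eta+o(1)}$. Altogether,
\[
 \cB(h_0)\le\cC_{h_0}(F)\le n^{(\gamma-1)/(1+\gamma)+4\eta+o(1)}.
\]
Let $\eta\to0$ in the two bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_opt}]
The function $c(A)=\E\max\{1+A,\,w(1+1/A)\}$ is convex and tends to infinity at both ends of $(0,\infty)$. Its left and right derivatives are
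\[
 \Prob(w<A)-A^{-2}\E[w\ind(w\ge A)]\qquad\text{and}\qquad\Prob(w\le A)-A^{-2}\E[w\ind(w>A)],
\]
which gives the characterisation. The function $A^2\Prob(w\le A)-\E[w\ind(w>A)]$ is negative where $\Prob(w\le A)=0$, and strictly increasing elsewhere. It cannot vanish on an interval, so the minimiser is unique.

Next, $c(A)\ge\max\{1+A,\bar w(1+1/A)\}\ge1+\bar w$, as is seen by separating the cases $A\ge\bar w$ and $A<\bar w$. Also $c(A)\le(1+A)(1+\bar w/A)$. Taking $A=\sqrt{\bar w}$ and $A=1$ gives the two upper bounds. Finally, if $w\le A^*$, then $c(A)=1+A$ for $A\ge A^*$, so $c(2A^*)>c(A^*)\ge c_{\rm opt}$.
\end{proof}

\end{document}
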